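# SIEVE: A Fixed-Budget Algorithm Attaining the Exact Query Complexity of Noisy Selection and Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige, Raghavan, Peleg and Upfal (SIAM J. Comput., 1994) showed that finding the $k$-th of $n$ elements with error probability $\delta$ takes $\Theta(n\log(m/\delta))$ noisy comparisons, where $m=\min\{k,n-k+1\}$. Gu, Li and Xu (2025) asked for the leading constant. We prove that it is $1/D$ for every $k$, where $D=(1-2p)\log\frac{1-p}{p}$ and $p$ is the probability of a wrong answer. The converse holds for the expected number of comparisons. Our algorithm, Selection by Inexpensive Estimation and VErification (SIEVE), matches it under a hard budget, however fast $\delta$ tends to zero.

The result extends to finding many ranks at once. The cost is then $(1+o(1))\big(B/C+n\log(m/\delta)/D\big)$. Here $C$ is the channel capacity, $B$ is the entropy of the partition induced by the ranks, and $m$ is the number of elements outside its largest part. We prove this for every set of at most $\sqrt n$ ranks and for every evenly spaced set, which includes quantiles, top-$k$ ranking and sorting. The algorithm rests on a principle from active tree learning: many independent local mistakes are so unlikely that a small reserve of queries can repair the doubtful parts of a cheap estimate.

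## 1 Introduction

Selection and sorting are the basic problems of the comparison model. In the noisy model of Feige, Raghavan, Peleg and Upfal [FRPU94], each comparison is answered incorrectly with probability $p$, independently of the others. That paper found the complexity of both problems up to constant factors.

The constants are known at two extremes. Sorting with vanishing error takes $(1/C+1/D+o(1))\,n\log n$ comparisons [GX23]. Finding the maximum takes $(1+o(1))\,n\log(1/\delta)/D$ comparisons in expectation [ZWG+23b]. The constant for a general rank, including the median, is Open Problem 2 of Gu, Li and Xu [GLX25].

A second question concerns the budget. The factor $1/D$ comes from sequential tests, whose lengths are random. Under a fixed budget, running out of queries is an error, so it too must have probability at most $\delta$. Zhu et al. [ZWG+23a] single out tight fixed-length bounds as an open problem.

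Zhang, Tandon and Tan [ZTT21] faced a fixed budget in a different problem, that of learning a homogeneous Ising tree. Their algorithm, Active-LATHE, forms a global estimate, marks its unconfident parts, and spends the remaining samples there. The probabilities of independent local deviations multiply. Hence only a few parts are unconfident, even on events as rare as the target error. We apply this principle to noisy comparisons.

### 1.1 Main Contributions

Fix $p$, and let $n\to\infty$ and $\delta\to0$ at arbitrary relative speeds.

1. We solve Open Problem 2 of [GLX25]. Selecting rank $k$ takes
$$(1+o(1))\,\frac nD\log\frac{\min\{k,n-k+1\}}{\delta}$$
comparisons, both in expectation and under a fixed budget.
2. We show that sorting takes $(1+o(1))\big(\frac nC\log n+\frac nD\log\frac n\delta\big)$ comparisons in both senses. This gives the sharp dependence on $\delta$.
3. We prove a lower bound for an arbitrary set of ranks, and match it under any one of the four conditions in Corollary 1. A gap can remain for irregular sets of more than $\sqrt n$ ranks.

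### 1.2 Why does SIEVE work?

Suppose that an inspector must certify the $n$ joints of a pipeline by a deadline, using an unreliable gauge. With a preassigned number of readings per joint, she needs about $\log(1/\delta)/\log(1/\sqrt{4p(1-p)})$ readings to reach error $\delta$ at a joint. If she stops as soon as she is convinced, she needs only $\log(1/\delta)/D$ on average. For $p=0.1$ this is smaller by a factor of about $3.4$.

A single joint overruns its share of the time with probability far above $\delta$. However, the joints share one deadline. An overrun of the total by one percent has probability $\delta^{\Omega(n)}$.

The same reasoning applies to assembling the pipeline. If each joint is faulty with probability $c\,\delta^{1/(\eta n)}$, for a small constant $c=c(\eta)$, then $\eta n$ faults occur with probability at most $\delta$. Rough assembly is therefore enough, and the few rejected joints can be rebuilt by an expensive method. In SIEVE the joints are the links of short chains $x_1<x_2<\dots<x_\ell$.

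### 1.3 Related Works

Wang, Ghaddar, Zhu and Wang [WGZW22] introduced the noisy sorting capacity, and Gu and Xu [GX23] determined it. The latter paper is the closest to ours. Sampling pivots, inserting cheaply, verifying neighbours and reinserting misplaced elements all appear there. So does the division of the converse into near and far comparisons. Bounds with explicit dependence on $p$ and $\delta$, up to constants, are in [ZWG+23a]. Threshold and other Boolean functions under noisy bit queries are studied in [WGZW24, GLX25, GLX26].

Without noise, $B$ governs the cost of multiple selection [DM81, KMMS05]. We use random pivots as in [FR75] and regular sampling as in [SS92]. Sorting small groups, so that one comparison serves two elements, was used against adversarial lies in [HMOZ10].

The new ingredient in our converse is Lemma 6. An algorithm that outputs only the median says nothing about the other elements. The lemma shows that its transcript must nevertheless pin almost all of them to one side of the median.

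### 1.4 Paper Outline

Section 2 defines the problem. Section 3 gives the algorithm and the main result, and Section 4 lists special cases. Section 5 reduces the theorem to lemmas, and Section 6 discusses what remains open. The remaining proofs are in Section 7.

## 2 Preliminaries and problem statement

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $H_b$ is the binary entropy function.

### 2.1 System Model

There are $n$ elements with an unknown strict total order, and the smallest has rank $1$. An algorithm may be randomized and adaptive, and may compare a pair repeatedly. Each answer is wrong independently with a fixed, known probability $p\in(0,1/2)$. Put
$$\lambda=\log\frac{1-p}{p},\qquad D=(1-2p)\lambda,\qquad C=\log2-H_b(p).$$

### 2.2 Problem Statement

Given a nonempty set $R\subseteq[n]$ of *target ranks*, the algorithm must name the element of rank $r$ for every $r\in R$.

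**Definition 1 (Query complexities).** Among algorithms with error probability at most $\delta$ on every order, $N_{\rm fix}(R,\delta)$ is the least possible deterministic bound on the number of comparisons. Likewise, $N_{\rm var}(R,\delta)$ is the infimum of the expected number of comparisons on the worst order.

A *gap* is a maximal run of consecutive non-target ranks. The gaps and the singletons $\{r\}$, $r\in R$, are the *blocks*. If their sizes are $n_1,n_2,\dots$, put
$$B=\log\frac{n!}{\prod_j n_j!},\qquad m=n-\max_j n_j,\qquad L=\log\frac1\delta,\qquad\Lambda=\log\frac m\delta .$$
We will use the elementary bounds
$$\sum_j n_j\log\frac n{n_j}-n\;\le\; B\;\le\; m\log n\;\le\; n\log m+n. \tag{1}$$

**Definition 2 (Smoothed entropy).** Partition $[n]$ into at most $\lceil\sqrt n/\log^2n\rceil$ intervals $S$, called *segments*, and let $q_S=|R\cap S|$. Then $B^*$ is the minimum over such partitions of
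$$\sum_S|S|\log\frac{n(1+q_S)}{|S|}.$$

All limits are taken along an arbitrary sequence $(n,R,\delta)$ with $n\to\infty$ and $\delta\to0$. The proofs fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and let $\varepsilon\to0$ last. Constants in $O(\cdot)$ depend only on $p$ unless a subscript indicates otherwise. Terms $o(\cdot)$ may depend on $\varepsilon$.

## 3 Selection Algorithms and Main Result

### 3.1 Standard Subroutines

**Proposition 1.** *Let $\gamma\in(0,1/2]$. Each task below can be done with error probability at most $\gamma$ on every input, never exceeding the stated number of comparisons.*

1. *Locating an element among the $M$ positions defined by a sorted list: $O(\log(M/\gamma))$.*
2. *Sorting $M$ elements: $O(M\log(M/\gamma))$.*
3. *The task in part 1, for fixed $\varepsilon,\gamma$ and all large $M$: $(1+\varepsilon)(\log M)/C$.*
4. *Finding the $k$ largest, or the $k$ smallest, of $M$ elements: $O((M+k)\log(k/\gamma))$.*

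Parts 1 and 2 are from [FRPU94]. Part 3 states that noisy binary search attains capacity [BZ74, DLU21]. Part 4 is essentially in [FRPU94], and Section 7.1 derives it from part 2.

A *test of level $h$* is Wald's sequential test. It compares a pair until one answer leads the other by $h$, and returns that answer.

### 3.2 The SIEVE Algorithm

Set
$$\ell=4/\varepsilon^3,\qquad\eta=\varepsilon/\ell,\qquad\theta=\big(\delta\,2^{-2n/\varepsilon}\big)^{1/(\eta n)}.$$
A *cheap call* is a call to Proposition 1 with error at most $\theta$. Note that
$$\log(1/\theta)=O_\varepsilon(1+L/n)=o(\Lambda). \tag{2}$$
The instance is *sparse* if $m\le n/\log n$ and *dense* otherwise. In the dense case, $\log(n/\delta)=(1+o(1))\Lambda$.

#### 3.2.1 Global estimation phase

In the sparse case there are no pivots, and all elements form one *bucket*.

In the dense case we choose pivots and sort them with error $\delta$. Number them $1,\dots,s$, and add sentinels $0$ and $s+1$ below and above all elements. The elements between two consecutive pivots form a *slot*. The choice of pivots and buckets depends on $\delta$.

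**Very small error: $L>(\log n)/\varepsilon$.** Split the elements into $1/\varepsilon^2$ piles of nearly equal size. Sort each pile with error $(\delta2^{-1/\varepsilon^2})^{\varepsilon}$, and take every $(1/\varepsilon)$-th element of each pile as a pivot. The buckets are the slots. Assign each non-pivot to a bucket by one cheap call to Proposition 1(1).

**Moderate error: $L\le(\log n)/\varepsilon$.** Make each element a pivot independently with probability $\varepsilon$. Let $K=\lceil n^\varepsilon\rceil$, and place the slots in order at the leaves of a $K$-ary tree of depth $1/\varepsilon$. Fix segments attaining $B^*$, and put
$$\Delta=\sqrt n\log n,\qquad w_S=\frac{|S|}{(1+q_S)\log^3n}.$$
A node bounded by pivots $j<j'$ is *terminal* if $j'-j=1$, or if some segment $S$ satisfies
$$j'-j\le w_S\quad\text{and}\quad[\,j/\varepsilon-\Delta,\;j'/\varepsilon+\Delta\,]\subseteq[\min S,\max S].$$
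The buckets are the topmost terminal nodes. Each non-pivot descends from the root to a bucket, using one cheap call to Proposition 1(3) per level. That part applies because $\theta$ is now bounded below by a constant depending on $\varepsilon$.

**Groups.** In every case, split the non-pivots assigned to each bucket into groups of size $\ell$, with at most one smaller group per bucket. Sort each group by a cheap call. In total there are at most $2n/\varepsilon$ cheap calls.

#### 3.2.2 Verification phase

Let $h=\lceil\lambda^{-1}\log(2m/\delta)\rceil$ in the sparse case, and $h=\lceil\lambda^{-1}\log(2n/\delta)\rceil$ in the dense case.

Consider a group $x_1,\dots,x_j$ whose bucket is bounded by pivots $y$ and $y'$. Apply a test of level $h$ to each link of
$$y<x_1<\dots<x_j<y',$$
omitting links to sentinels or absent pivots. The group is *confident* if every test confirms its link, and *unconfident* otherwise.

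#### 3.2.3 Local repair phase

**Sparse case.** The largest block is a gap $\{a+1,\dots,n-b\}$ with $a+b=m$. Let $E$ consist of the two ends of every confident group and all members of unconfident groups. Find the $a$ smallest and the $b$ largest elements of $E$, each with error $\delta$, taking all of $E$ if it has too few elements. Let $F$ be the union of the groups containing these elements. Sort $F$ with error $\delta$, and read the targets from its two ends.

**Dense case.** Locate each member of an unconfident group among the pivots, with error $\delta/n$. Counting then gives the ranks covered by every bucket and the ranks of the pivots bounding it. Sort each bucket that covers a target rank, with error $\delta/n$. Skip this sort if the bucket is a single slot whose content is exactly one confident group, since its order is already known.

SIEVE stops with an arbitrary output if it is about to exceed its budget.

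### 3.3 The Main Result

**Theorem 1.** *For every fixed $p\in(0,1/2)$, as $n\to\infty$ and $\delta\to0$,*
$$(1-o(1))\Big(\frac BC+\frac{n\Lambda}D\Big)\le N_{\rm var}(R,\delta)\le N_{\rm fix}(R,\delta)\le(1+o(1))\Big(\frac{B^*}C+\frac{n\Lambda}D\Big).$$

**Corollary 1.** *Both $N_{\rm var}$ and $N_{\rm fix}$ equal $(1+o(1))(B/C+n\Lambda/D)$ under any one of the following conditions.*

- *(a) $|R|\le\sqrt n$.*
- *(b) The differences between consecutive members of $R$ are within a factor $2$ of one another.*
- *(c) $m=o(n)$.*
- *(d) $\log(1/\delta)/\log n\to\infty$.*

For $R=\{k\}$ we have $m=\min\{k,n-k+1\}$ and $B\le n\log3=o(n\Lambda)$. The constant asked for in [GLX25] is therefore $1/D$.

## 4 Examples

Each entry below follows from Corollary 1. It is exact up to a factor $1+o(1)$, both in expectation and under a fixed budget.

| Task | Number of comparisons |
|---|---|
| Rank $k\le(n+1)/2$ | $\frac nD\log\frac k\delta$ |
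| Minimum and maximum together | $\frac nD\log\frac1\delta$ |
| The top $k$, in order | $\frac kC\log k+\frac nD\log\frac k\delta$ |
| $q$ equally spaced quantiles | $\frac nC\log q+\frac nD\log\frac n\delta$ |
| Sorting | $\frac nC\log n+\frac nD\log\frac n\delta$ |

In particular, when $\delta=n^{-\omega(1)}$, sorting under a fixed budget costs asymptotically no more than finding the maximum in expectation.

## 5 Proof Overview

### 5.1 Preliminaries

The first two lemmas make Section 1.2 precise. Lemma 1 plays the role of the bound on the number of unconfident edges in [ZTT21].

**Lemma 1 (Few failures).** *Suppose that at most $M$ calls are made, each failing with conditional probability at most $\gamma$ given the past. Then at least $j$ of them fail with probability at most $2^M\gamma^j$. In particular, fewer than $\eta n$ cheap calls fail, except with probability $\delta$.*

**Lemma 2 (Shared budget).** *A test of level $h$ errs with probability at most $e^{-\lambda h}$. Any $M$ or fewer adaptively chosen tests use at most $\lceil(1+\varepsilon)Mh/(1-2p)\rceil$ comparisons in total, except with probability $\exp(-\varepsilon^2(1-2p)Mh/8)$.*

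SIEVE has $\lambda h=(1+o(1))\Lambda$ and $\lambda h\ge L$. With $M=\lfloor(1+4\varepsilon)n\rfloor$ and $n$ large, the tests therefore cost at most
$$(1+O(\varepsilon))\,n\Lambda/D, \tag{3}$$
except with probability $\delta$.

### 5.2 Proof of Theorem 1: Achievability

**Lemma 3.** *In the sparse case, with probability at least $1-6\delta$, SIEVE is correct and uses at most $(1+O(\varepsilon))n\Lambda/D$ comparisons.*

**Lemma 4.** *In the dense case, with probability at least $1-2\delta$, the pivots are chosen and correctly sorted at cost $O(\varepsilon)n\Lambda$, and the following hold.*

- *(a) There are at most $2\varepsilon n$ pivots.*
- *(b) Slots with more than $\ell$ elements hold at most $4\varepsilon n$ elements in total.*
- *(c) Buckets that have several slots and cover a target rank hold $o(n)$ elements in total.*
- *(d) If fewer than $\eta n$ cheap calls fail, the assignment to buckets costs at most $B^*/C+O(\varepsilon)n\Lambda$.*

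**Lemma 5.** *In the dense case, with probability at least $1-7\delta$, SIEVE is correct and uses at most $B^*/C+(1+O(\varepsilon))n\Lambda/D$ comparisons.*

Run SIEVE with $\delta/7$ in place of $\delta$, and take the bound in Lemma 3 or Lemma 5 as its budget. This changes $\Lambda$ by a constant. Letting $\varepsilon\to0$ proves the upper bound.

### 5.3 Proof of Theorem 1: Converse

Consider an algorithm with error at most $\delta$ that makes $T$ comparisons. Give the elements independent uniform values $v_x\in[0,1]$, and order them by value. By (1), we may assume that $\mathbb ET=O(n\Lambda)$. Let $Y$ be the transcript, including the random seed.

**Thinning the targets.** Cut $[n]$ into windows of length $1/\varepsilon$, and keep only the first and last target in each window. The algorithm also solves this smaller problem. Each new block is an old block or lies within one window. Thus $B$ falls by at most $n\log(1/\varepsilon)$, and the new $m$ is at least $\min\{m,n-1/\varepsilon\}\ge m/2$. The claimed bound changes by $o(n\Lambda)$, so we may assume that $|R|\le3\varepsilon n$.

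**Pinned elements.** For an element $x$ of non-target rank, let $A_x$ be the interval between the nearest target values below and above $v_x$. Use $0$ or $1$ when there is no such target. Put
$$d=\lceil\Lambda^2\rceil,\qquad\tau=\delta d^5/n .$$
Since $\Lambda\le\log(n/\delta)$, we have $\tau\to0$. Call $x$ *pinned* if the conditional law of its value, given $Y$ and the other values $v_{-x}$, puts mass at least $1-\tau$ on $A_x$.

**Lemma 6.** *The expected number of non-target elements that are not pinned is $o(n)$.*

**Charging comparisons.** The block containing rank $\lceil n/2\rceil$ has at most $n/2$ ranks on each side, and at least $m$ on the two sides together. Hence some block boundary, between ranks $t$ and $t+1$, satisfies $\min\{t,n-t\}\ge m/2$. Put $W=\lceil\varepsilon m\rceil\le\min\{t,n-t\}$.

Call a gap *lower* or *upper* according to its side of this boundary. A gap of size $g$ has a *margin* of $w=\lceil\varepsilon gm/n\rceil\le W$ ranks. The margin lies immediately above a lower gap and immediately below an upper gap.

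A rank is *charged* if it lies in a gap, in no margin, and outside $\{t-W+1,\dots,t+W\}$. The number of uncharged ranks is at most
$$|R|+(\varepsilon m+|R|+1)+2W\le10\varepsilon n. \tag{4}$$
For a charged rank $i$ in a lower gap, let $U_i$ be the ranks from $i+1$ to the top of that gap's margin. For an upper gap, define $U_i$ symmetrically, going downwards. Let $N_i$ count the comparisons between the element of rank $i$ and elements with ranks in $U_i$.

The set $U_i$ contains no charged rank on the other side of the boundary. On each side, all the sets extend in the same direction. So no comparison is counted twice.

**Lemma 7 (Cost of verification).** *With sums over the charged ranks,*
$$\sum_i\mathbb EN_i\ge(1-O(\varepsilon))\frac{n\Lambda}D\qquad\text{and}\qquad\sum_i\Pr(N_i=0)=o(n).$$

Join each charged rank $i$ to all of $U_i$. The connected components are intervals of ranks, which we call *zones*. Let $N_{\rm far}$ count comparisons between elements in different zones.

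**Lemma 8 (Cost of information).** *We have $C\,\mathbb EN_{\rm far}\ge B-O(\varepsilon)n\Lambda$.*

The comparisons counted by the $N_i$ stay within zones, so $T\ge N_{\rm far}+\sum_iN_i$. Adding Lemmas 7 and 8 and letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

## 6 Concluding Remarks and Future Work

We have found the leading constant of noisy selection at every rank. We have also shown that a hard budget costs nothing to first order for selection, quantiles, top-$k$ ranking and sorting.

Two questions remain. First, we do not know whether $B^*$ can always be replaced by $B$. Random pivots reveal ranks only to within about $\sqrt n$, so SIEVE cannot exploit finer irregularities of $R$. Second, $p$ is fixed throughout, so our results do not address the regime $p\to0$ that is also raised in [ZWG+23a].

## 7 Appendices

### 7.1 Proofs of results in Section 3

**Proof of Proposition 1(4).** Split the elements into $\lceil M/k\rceil$ sets of size at most $k$, and play a knockout tournament among the sets. A match in round $j$ sorts the union of two sets with error $\gamma/(k2^j)$ and keeps the best $k$ elements.

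In each round, at most $k$ matches involve one of the $k$ best elements. So the total error is at most $\gamma$. Round $j$ has at most $2^{1-j}\lceil M/k\rceil$ matches, each costing $O(k(j+\log(k/\gamma)))$. Summing over $j$ gives the bound. ∎

**Proof of Corollary 1.** It suffices to show that $B^*\le B+o(n\Lambda)$.

For (d), a single segment gives $B^*\le n\log(n+1)=o(n\Lambda)$. For (c), use the largest block and the two intervals beside it. This gives $B^*\le n\log3+m\log(1+m)=o(n\Lambda)$.

For (b), we may assume that $|R|\ge2$. Use the segment $S=[\min R,\max R]$ and the two gaps beside it. Every block in $S$ has size at most $6|S|/(1+|R|)$. By (1), $B^*\le B+O(n)$.

For (a), we may assume by (c) that $m\ge\sqrt n$, so that $\log n\le2\Lambda$. Take as segments the blocks of size at least $3\sqrt n\log^2n$ and the maximal intervals that remain. This is an admissible number of segments. The large blocks contribute the same terms to Definition 2 and to the sum in (1).

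Suppose that the remaining segments hold $n'$ ranks. They satisfy $\sum(1+q_S)\le2\sqrt n$. By Jensen's inequality they contribute at most
$$n'\log(2n\sqrt n/n')\le\tfrac12n'\log n+n .$$
The same ranks contribute at least $n'\log\big(\sqrt n/(3\log^2n)\big)$ to the sum in (1). Hence $B^*\le B+O(n\log\log n)=B+o(n\Lambda)$. ∎

### 7.2 Proofs of results in Section 5

#### 7.2.1 Proofs of Lemmas 1 and 2

A specified set of $\lceil j\rceil$ calls all fail with probability at most $\gamma^j$, and there are at most $2^M$ such sets. This proves Lemma 1.

Within a test, the number of correct answers minus the number of wrong ones is a random walk that steps up with probability $1-p$. It ever reaches $-h$ with probability $e^{-\lambda h}$.

Now let $Z_k$ be this difference over the first $k$ comparisons of all the tests together, extending the noise sequence if they finish earlier. Each test contributes at most $h$. So if the tests use more than $k$ comparisons, then $Z_k\le Mh$. For $k=\lceil(1+\varepsilon)Mh/(1-2p)\rceil$, this lies at least $\varepsilon(1-2p)k/2$ below $\mathbb EZ_k$. By Hoeffding's inequality, its probability is at most $\exp(-\varepsilon^2(1-2p)^2k/8)$. This proves Lemma 2. ∎

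#### 7.2.2 Proof of Lemma 3

Call the $a$ smallest and the $b$ largest elements *extreme*. At most $2m$ tests involve an extreme element, so all these tests are correct except with probability $\delta$. Assume this. Assume also that fewer than $\eta n$ cheap calls fail, that (3) holds, and that the three calls in the repair phase succeed. The total exceptional probability is at most $6\delta$.

Let $x$ be among the $a$ smallest elements. If its group is unconfident, then $x\in E$. If its group is confident, its predecessor in the group, if any, is truly smaller, because their test was correct. By induction, the first element of the group is among the $a$ smallest, and it lies in $E$.

In both cases the group contains one of the $a$ smallest elements of $E$, so $x\in F$. The same argument applies to the $b$ largest elements. Thus $F$ contains every extreme element, and the output is correct.

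It remains to bound the cost. Tests between non-extreme elements may err, and this can make a correctly sorted group unconfident. There are at most $n$ tests, each wrong with probability at most $\delta$. By Lemma 1, at least $\eta n$ of them are wrong with probability at most $2^n\delta^{\eta n}$. Combining the two sources, each group is missorted or has a wrong test with probability at most $\theta+\ell\delta$, independently of the other groups.

For large $n$ and small $\delta$ we have $\ell\delta\le\theta$. So $\eta n$ or more groups are affected with probability at most $2^n(2\theta)^{\eta n}\le\delta$. We use this event in place of the event about cheap calls above, which keeps the total at $6\delta$. Every unaffected group is confident, so
$$|E|\le2\lceil n/\ell\rceil+\ell\eta n\le2\varepsilon n .$$

By (2), the cheap calls cost $o(n\Lambda)$. The two selections cost $O((\varepsilon n+m)\Lambda)=O(\varepsilon)n\Lambda$. Since $|F|\le\ell m=o(n)$, sorting $F$ costs $O(\ell m\log(\ell m/\delta))=o(n\Lambda)$. Adding (3) gives the result. ∎

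#### 7.2.3 Proof of Lemma 4

Given (a), sorting the pivots costs $O(\varepsilon)n\Lambda$ and fails with probability at most $\delta$.

**Very small error.** Sorting the piles costs $O(n(\log n+\varepsilon L+1/\varepsilon))=O(\varepsilon)n\Lambda$. By Lemma 1, fewer than $1/\varepsilon$ piles are missorted, except with probability $\delta$. These piles hold at most $2\varepsilon n$ elements.

A slot contains fewer than $1/\varepsilon$ elements from each correctly sorted pile, and hence at most $\ell/4$ such elements in total. So in a slot with more than $\ell$ elements, at least half come from missorted piles. This proves (b). Parts (a) and (c) are immediate. By (2), each assignment costs $O(\log(n/\theta))=O(\varepsilon)\Lambda$, which proves (d).

**Moderate error.** Let $r_j$ be the rank of pivot $j$, with $r_0=0$ and $r_{s+1}=n+1$. Cut $[n]$ into windows of length $\ell/4$. A full window contains no pivot with probability $(1-\varepsilon)^{\ell/4}\le\varepsilon/2$. By Hoeffding's inequality and union bounds, the following hold except with probability $\exp(-\Omega_\varepsilon(\log^2n))\le n^{-1/\varepsilon}\le\delta$:

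- $s\le2\varepsilon n$;
- $|r_j-j/\varepsilon|\le\Delta$ and $r_{j+1}-r_j\le\log^2n$ for all $j$;
- the full windows without a pivot cover at most $\varepsilon n$ ranks.

The first property is (a). At least half of any slot with more than $\ell$ elements is covered by full windows without a pivot, which proves (b).

A bucket with several slots lies in a segment $S$ and has at most $w_S\log^2n$ elements. At most $q_S$ such buckets in $S$ cover a target. Together they hold at most $|S|/\log n$ elements, which proves (c).

For (d), consider an element whose rank lies in $S$, more than $|S|/\log n+2\Delta$ from both ends. Every node that contains it and has at most $\max\{1,w_S\}$ slots is terminal. A node at depth $j$ has at most $K^{1/\varepsilon-j}$ slots, and $K^{1/\varepsilon}=(1+o(1))n$. So if all its cheap calls succeed, the element stops at a depth $j$ with
$$j\log K\le\log\frac{n(1+q_S)}{|S|}+\varepsilon\log n+O(\log\log n).$$
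Each level costs at most $(1+\varepsilon)(\log K)/C$. These elements therefore cost at most $B^*/C+O(\varepsilon)n\log n$ in total.

There are $O(n/\log n)$ elements near the ends of segments, and fewer than $\eta n$ elements with a failed call. Each costs $O(\log n)$. This proves (d). ∎

#### 7.2.4 Proof of Lemma 5

Assume the conclusions of Lemma 4, and that fewer than $\eta n$ cheap calls fail. There are at most $n/\ell+2\varepsilon n+1$ groups, and hence at most $(1+4\varepsilon)n$ tests. Assume that all tests are correct, that (3) holds, and that the at most $2n$ calls in the repair phase succeed. The total exceptional probability is at most $7\delta$.

Every confident group is then correctly ordered and lies in the correct bucket. All other non-pivots are relocated correctly. Thus the counts are correct, and so is the output.

A failed cheap call makes at most one group unconfident. So at most $\ell\eta n=\varepsilon n$ elements are relocated.

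Say that a failed search *touches* the true and the assigned bucket of its element, and that a failed sort touches the bucket of its group. Consider an untouched, nonempty bucket that is a single slot with at most $\ell$ elements. Its content is exactly one confident group, so it is not sorted again. Touched buckets of this kind hold at most $2\eta n\ell=2\varepsilon n$ elements. By Lemma 4(b) and (c), the other buckets that are sorted hold $O(\varepsilon)n$ elements.

The repair phase therefore costs $O(\varepsilon)n\Lambda$. Sorting the groups costs $o(n\Lambda)$ by (2). Adding (3) and the costs in Lemma 4 completes the proof. ∎

#### 7.2.5 Proof of Lemma 6

We may assume that the output lists $|R|$ distinct elements. For $x$ outside the output, let $c_x$ be the number of output elements whose value is below $v_x$, and put
$$e_x=1-\max_j\Pr(c_x=j\mid Y,v_{-x}).$$
Call $x$ *light* if it is outside the output and takes part in at most $d$ comparisons. This depends only on $Y$. Let $\sigma=\sum_{x\text{ light}}e_x$. We first show that $\sigma$ is small.

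**Step 1: an independent set.** Form the graph on the light elements in which compared pairs are adjacent. Mark each vertex independently with probability $1/(2d)$. Let $I$ be the set of marked vertices with no marked neighbour. Each light element lies in $I$ with probability at least $1/(4d)$.

The posterior density of $v$ given $Y$ is proportional to a product with one factor per comparison. No factor involves two members of $I$. So, given $Y$, $I$ and the values outside $I$, the values in $I$ are independent. Each has the same law as it has given $(Y,v_{-x})$.

**Step 2: a parity check.** Let $\chi(0),\dots,\chi(|R|)$ be independent uniform signs, independent of everything else. Put
$$\beta_x=\mathbb E[\chi(c_x)\mid Y,v_{-x},\chi],\qquad a_x=1-|\beta_x|,\qquad\sigma_\chi=\sum_{x\text{ light}}a_x .$$
If the output is correct, the number of non-output elements with $c_x=j$ is determined by $R$ for every $j$. Correctness therefore forces $\prod_{x\in I}\chi(c_x)$ to equal a sign determined by $Y$, $I$, $\chi$ and the values outside $I$. By Step 1, this has conditional probability at most $\frac12\big(1+\prod_{x\in I}|\beta_x|\big)$. Hence
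$$1-2\delta\le\mathbb E\prod_{x\in I}(1-a_x). \tag{5}$$

**Step 3: averaging over $I$.** Fix $(Y,v,\chi)$. Greedy colouring splits the light elements into $d^2+1$ classes, within which all graph distances are at least $3$. Within a class, the events $\{x\in I\}$ are independent. Some class carries at least $\sigma_\chi/(d^2+1)$ of the weights $a_x$. Keeping only that class in the product gives
$$\mathbb E_I\prod_{x\in I}(1-a_x)\le\exp\Big(-\frac{\sigma_\chi}{4d(d^2+1)}\Big)\le\exp\Big(-\frac{\sigma_\chi}{8d^3}\Big). \tag{6}$$

**Step 4: averaging over $\chi$.** We always have $a_x\le2e_x$ and $a_x\ge(1-\beta_x^2)/2$. Moreover,
$$\mathbb E_\chi\beta_x^2=\sum_j\Pr(c_x=j\mid Y,v_{-x})^2\le1-e_x .$$
Thus $0\le\sigma_\chi\le2\sigma$ and $\mathbb E_\chi\sigma_\chi\ge\sigma/2$.

The function $f(z)=1-e^{-z/(8d^3)}$ is concave and vanishes at $0$, so $\mathbb E_\chi f(\sigma_\chi)\ge f(2\sigma)/4$. With (5) and (6), this gives $\mathbb Ef(2\sigma)\le8\delta$. By Markov's inequality,
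$$\Pr(\sigma>\delta d^4)\le\frac{8\delta}{1-e^{-\delta d/4}}\le8\delta+\frac{32}d=o(1).$$

**Step 5: conclusion.** When $\sigma\le\delta d^4$, at most $n/d$ light elements have $e_x>\tau$. The expected number of elements that take part in more than $d$ comparisons is at most $2\mathbb ET/d=o(n)$. So in expectation, $o(n)$ non-output elements have $e_x>\tau$.

For each $x$, the probability that $x$ is outside the output, $e_x\le\tau$, and $c_x$ differs from its most likely value is at most $\tau$. Finally, the output is correct with probability $1-o(1)$. In that case $A_x$ is exactly the set of values of $x$ that leave $c_x$ unchanged. The lemma follows. ∎

#### 7.2.6 Proof of Lemma 7

By symmetry, consider a charged rank $i$ in a lower gap $\{a+1,\dots,b\}$ of size $g$, whose margin has size $w$. Fix $v$, and let $x$ have rank $i$. Write $v_{(j)}$ for the order statistics, with $v_{(0)}=0$ and $v_{(n+1)}=1$. Put
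$$A=A_x=(v_{(a)},v_{(b+1)}),\qquad J=(v_{(b+1)},v_{(b+w+1)}).$$

Let $P_u$ be the law of $Y$ when the value of $x$ is replaced by $u$. Let $G$ be the set of transcripts for which the posterior mass of the fixed interval $A$, given $v_{-x}$, is at least $1-\tau$. Then $P_{v_x}(G)=\Pr(x\text{ is pinned}\mid v)$. By Bayes' rule,
$$\int_JP_u(G)\,du\le\frac\tau{1-\tau}\int_AP_u(G)\,du\le2\tau|A| .$$
So some $u\in J$, distinct from the other values, satisfies $P_u(G)\le\xi:=2\tau|A|/|J|$.

Moving $x$ to $u$ reverses only pairs counted by $N_i$, and each query to a reversed pair contributes divergence $D$. The chain rule and the data processing inequality give
$$D\,\mathbb E[N_i\mid v]\ge\mathrm{KL}(P_{v_x}\|P_u)\ge P_{v_x}(G)\log(1/\xi)-\log2. \tag{7}$$
The two laws agree on transcripts that query none of the pairs counted by $N_i$. Therefore
$$\Pr(N_i=0\mid v)\le1-P_{v_x}(G)+\xi. \tag{8}$$

Now average over $v$. The ratio $|A|/|J|$ has the law of $X/X'$, where $X$ and $X'$ are sums of $g+1$ and $w$ standard exponential variables. We have
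$$\Pr\big(X>\Lambda(g+1)\big)\le1/\Lambda,\qquad\Pr(X'<w/\Lambda)\le(w/\Lambda)^w/w!\le e/\Lambda .$$
Also $(g+1)/w\le2n/(\varepsilon m)$. So, except with probability $O(1/\Lambda)$,
$$\xi\le\frac{4d^5\Lambda^2}{\varepsilon}\cdot\frac\delta m=e^{-(1-o(1))\Lambda},$$
uniformly in $i$. Summing (7) and (8) over the charged ranks, and using Lemma 6 and (4), gives both claims. ∎

#### 7.2.7 Proof of Lemma 8

If $m<\sqrt n$, then $B=o(n)$ by (1), and there is nothing to prove. So assume that $\log n\le2\Lambda$. Let $\zeta$ record the zone of every element.

**Step 1: $\zeta$ has large entropy.** For each gap, take the union of the intervals $\{i\}\cup U_i$ over its charged ranks. Margins contain no charged rank, so the unions belonging to different lower gaps are disjoint. The same holds for upper gaps. A lower union that meets an upper union must contain rank $t-W+1$, and that upper union must contain rank $t+W$.

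It follows that each zone contains charged ranks from at most one lower gap and one upper gap. Given $\zeta$, we can therefore specify the blocks of all elements as follows. Tag each element as charged and lower, charged and upper, or uncharged, and name the block of each uncharged element. The assignment of elements to blocks has entropy $B$, so (4) gives
$$H(\zeta)\ge B-n\log3-10\varepsilon n\log n. \tag{9}$$

**Step 2: an augmented transcript nearly determines $\zeta$.** Before each answer, insert a flag that says whether the two elements share a zone. Call the result $\tilde Y$. The algorithm does not see the flags. Consider the graph on the elements whose edges are the pairs flagged as sharing a zone.

If $N_i>0$, the element of rank $i$ has an edge to an element with rank in $U_i$. Following such edges moves monotonically in rank. The path ends at an uncharged rank or at a charged rank $j$ with $N_j=0$. By (4) and Lemma 7, the graph has $O(\varepsilon)n$ components in expectation. Since $\zeta$ is constant on each component,
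$$H(\zeta\mid\tilde Y)\le O(\varepsilon)\,n\log n. \tag{10}$$

**Step 3: little information comes from anything but far comparisons.** Generate the order from $\zeta$ and independent uniform keys, which order the elements within each zone. Flags and far answers have likelihoods that depend only on $\zeta$. Answers within a zone have likelihoods that depend only on the keys. So $\zeta$ and the keys remain independent given any prefix of $\tilde Y$.

An answer within a zone therefore carries no conditional information about $\zeta$. A far answer carries at most $C$.

The flag of a pair that is already connected in the graph is known in advance. For any other query $k$, let $\pi_k$ be the conditional probability that its flag says "same zone". Each such flag merges two components, so $\mathbb E\sum_k\pi_k\le n$. For $\Lambda\ge2$ we have $H_b(\pi)\le\pi\log\Lambda+2/\Lambda$. The chain rule now gives
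$$I(\zeta;\tilde Y)\le C\,\mathbb EN_{\rm far}+n\log\Lambda+2\,\mathbb ET/\Lambda=C\,\mathbb EN_{\rm far}+o(n\Lambda).$$
Combining this with (9) and (10) proves the lemma. ∎
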